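# The Limits of the Pass-Efficient Model: With a Fixed Number p of Passes and Near-Linear Memory, the Best Spectral Approximation Factor Is n^{Θ(1/p)}

Claude

*Autonomous unpublished manuscript*

## Abstract

Drineas, Kannan, and Mahoney showed that two passes over the entries of a matrix $A$, listed in any order, suffice to compute in linear memory a matrix $A'$ with $\|A-A'\|_2\le\epsilon\|A\|_F$. We ask how close any algorithm with a fixed number $p$ of passes can come to the error $\|A-A_k\|_2$ of the singular value decomposition. We prove that it must lose a factor polynomial in the dimension.

Let $A$ be $n\times n$ and let the memory be $n^{2-\delta}$ bits, with $0<\delta<1$ fixed. If each entry is presented once, in adversarial order, the best approximation factor lies between $n^{\delta/(2p+4)-o(1)}$ and $n^{\delta/(2p)+o(1)}$. For one pass it is $n^{\delta/2\pm o(1)}$. These lower bounds hold for $\pm1$ matrices. If entries may be presented as sums of updates, the best factor is $n^{\delta/(2p)\pm o(1)}$ for every fixed $p$. The same statements hold with $\delta=1$ for near-linear memory. In particular, with one pass and near-linear memory the Frobenius norm in the additive error cannot be replaced by any higher Schatten norm.

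The lower bounds apply to all randomized algorithms whose output is determined by their final memory and random bits. They rest on a logarithmic Sobolev inequality, which limits how quickly information about a planted singular vector can grow.

## 1 Introduction

In the Pass-Efficient model, a matrix is kept on external storage as an unordered list of entries. An algorithm may scan the list a few times, using much less memory than the matrix occupies. The CUR algorithm of Drineas, Kannan, and Mahoney [8] uses two passes and, for fixed $k$ and $\epsilon$, memory linear in the dimensions. It returns a product $A'=CUR$ of three small matrices with

$$\|A-A'\|_2\le\|A-A_k\|_2+\epsilon\|A\|_F, \tag{1}$$

where $A_k$ is a best rank $k$ approximation. For an $n\times n$ matrix, the second term of (1) can exceed the first by a factor of order $\sqrt n$. The authors of [8] accept this term on the ground that the singular value decomposition (SVD) is out of reach in a few passes, but they do not prove that any such loss is necessary. Could a constant number of passes give

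$$\|A-A'\|_2\le K\,\|A-A_k\|_2 \tag{2}$$

with $K$ polylogarithmic, or at least $n^{o(1)}$?

There is reason to hope so. Price and Xun [15] showed that if whole rows arrive in adversarial order, then one pass and near-linear memory recover the top right singular vector whenever $\sigma_1/\sigma_2$ is at least polylogarithmic. We show that for unordered entries the answer is no. Our lower bounds hold for the following weak problem.

> **Gap($K$).** Given an $n\times n$ matrix with $\sigma_1(A)\ge K\sigma_2(A)$, output a matrix $A'$, of any rank, with $\|A-A'\|_2\le\frac18\|A\|_2$.

An algorithm that achieves (2) for some $k\ge1$ solves Gap($8K$). We prove four results, stated here for fixed $p$ and up to logarithmic factors.

1. With one pass over the entries of a $\pm1$ matrix, Gap($K$) requires $n^2/K^2$ bits, for $K\le\sqrt n/\ln^2n$ (Theorem 3).
2. With $p$ passes over a stream in which each entry is the sum of $p+1$ updates, it requires $n^2/K^{2p}$ bits (Theorem 4).
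3. With $p$ passes over the entries of a $\pm1$ matrix, it requires $n^2/K^{2p+4}$ bits (Theorem 5).
4. In both models, $p$ passes and $n+n^2/K^{2p}$ bits suffice (Theorem 6).

Thus the first two bounds are tight, and the third is within two passes of tight. The results also identify the additive term that $p$ passes can achieve. With updates and near-linear memory, $\|A\|_F$ in (1) can be replaced by the Schatten $q$-norm exactly when $q\le2p$. See Figure 1.

| Stream | Passes | Best factor $K$ in (2) | Schatten $q$-norm in (1) |
|---|---|---|---|
| entries | $1$ | $n^{1/2}$ | possible iff $q\le2$ |
| entries | $p\ge2$ | between $n^{1/(2p+4)}$ and $n^{1/(2p)}$ | possible if $q\le2p$, impossible if $q>2p+4$ |
| updates | $p\ge1$ | $n^{1/(2p)}$ | possible iff $q\le2p$ |

*Figure 1: Summary for fixed $p$ and near-linear memory, omitting factors $n^{o(1)}$.*

The proofs have three ingredients. First, several matrices can be interleaved at random into one matrix whose entries each appear once. The result is close to their rescaled sum, provided that their entries are small. Second, for one pass, we hide a heavy column in a shrinking set of candidates whose total energy stays constant. Third, for $p$ passes, we split a spiked matrix into $p+1$ masked shares. We show that what one group of $p$ shareholders learns about the spike exceeds what any other such group learns by at most a factor $O(K^2)$, apart from an additive term.

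In other related work, most lower bounds restrict how the algorithm accesses $A$. Matrix-vector queries are studied in [3, 17, 20]. Li and Woodruff [12] show that a linear sketch needs $\Omega(n^2/K^4)$ measurements to estimate $\|A\|_2$ within a factor $K$. Closest to Theorem 4 is the work of Kacham and Woodruff [10], who show that constant-factor spectral approximation with $n^{2-\delta}$ linear measurements per round takes $\Omega(\log n/\log\log n)$ rounds. We take from [10, 17] the spiked Gaussian matrix and the plan of proving geometric growth of information. Reductions from streaming algorithms to linear sketches [1] use streams that change each entry very many times, so they do not apply when each entry appears once. Price and Xun [15] prove bit lower bounds for mergeable summaries, and for one-pass algorithms whose angular error tends to zero with the gap. Our bounds concern general algorithms, constant angular error, and several passes.

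Section 2 reviews the background. Section 3 proves the one-pass bound, and Section 4 proves the multi-pass bounds. Section 5 presents the algorithm and derives Figure 1. Section 6 discusses what remains open.

## 2 Review of Relevant Background

### 2.1 Review of Linear Algebra

We write $|x|$ for Euclidean length and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values, so that $\|A-A_k\|_2=\sigma_{k+1}(A)$. The Schatten $q$-norm is $\|A\|_{S_q}=(\sum_i\sigma_i^q)^{1/q}$. The symmetric matrix

$$\tilde A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$$

has nonzero eigenvalues $\pm\sigma_i(A)$. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants, and $c$ may change from one statement to the next.

**Lemma 1** *Let $K\ge1$ and $A=\sigma xy^T+E$, where $|x|=|y|=1$, $\sigma>0$, and $\sigma\ge9K\|E\|_2$. Then $\sigma_1(A)\ge K\sigma_2(A)$. If $\|A-A'\|_2\le\|A\|_2/8$, then any top singular pair $(\hat x,\hat y)$ of $A'$ satisfies $|\hat x^Tx|\ge1/2$ and $|\hat y^Ty|\ge1/2$.*

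*Proof:* We have $\sigma_2(A)\le\|E\|_2$ and $\sigma_1(A)\ge\sigma-\|E\|_2$, which gives the first claim. Next,

$$\|A'-\sigma xy^T\|_2\le(\sigma+\|E\|_2)/8+\|E\|_2\le\sigma/4 .$$

Hence $3\sigma/4\le\hat x^TA'\hat y\le\sigma|\hat x^Tx|\,|\hat y^Ty|+\sigma/4$. ⋄

### 2.2 Review of the Pass-Efficient Model

An *entry stream* for an $m\times n$ matrix lists triples $(a,b,A_{ab})$ in any order, with each position appearing at most once. Unlisted entries are zero. This is the input format for [8]. An *update stream* lists triples $(a,b,\Delta)$, and $A_{ab}$ is the sum of the values listed at $(a,b)$. In both cases the values are integers, and their magnitudes and the length of the stream are at most $(m+n)^3$. Every pass presents the same stream.

An algorithm with memory $S\ge1$ keeps a state in $\{0,1\}^S$. The next state may be any function of the current state, the current item, the position in the stream, the pass number, and a random string. The random string is not charged to memory. The output is any function of the final state and the random string. The algorithm must succeed with probability at least $2/3$ on every admissible stream.

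Suppose a stream is cut into $M$ consecutive segments, and player $i$ generates the $i$-th segment from an input $Z_i$ and private coins. The players can run the algorithm by announcing its state at the end of each segment. This gives a protocol in which players $1,\dots,M$ speak in order, $p$ times, using $S$ bits per message.

Shared randomness that is independent of the inputs can be fixed without lowering the average success probability. Once it is fixed, every initial part $\Pi$ of the transcript satisfies

$$\Pr[\Pi=\pi\mid Z_1,\dots,Z_M]=\prod_{i=1}^Mf_i^\pi(Z_i). \tag{3}$$

Here $f_i^\pi(Z_i)\in[0,1]$ is the probability, over its private coins, that player $i$ responds as $\pi$ prescribes.

### 2.3 Review of Information Inequalities

We measure mutual information $I$ and relative entropy $D$ in nats. A probability measure $\nu$ is *$\rho$-log-concave* if it has density proportional to $e^{-\Phi}$ on a convex set, with $\nabla^2\Phi\succeq\rho I$ there. The following are the Brascamp–Lieb, logarithmic Sobolev, and transportation inequalities; see [5].

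**Theorem 1** *Let $\nu$ be $\rho$-log-concave, with $\rho>0$.*

*(a) The covariance matrix of $\nu$ is at most $I/\rho$.*

*(b) For smooth $h>0$,*
$$\mathbf E_\nu[h\ln h]-\mathbf E_\nu[h]\ln\mathbf E_\nu[h]\le\frac1{2\rho}\mathbf E_\nu\big[h\,|\nabla\ln h|^2\big].$$

*(c) For every probability measure $\nu'$, there is a coupling of $z'\sim\nu'$ and $z\sim\nu$ with $\mathbf E|z'-z|^2\le\frac2\rho D(\nu'\|\nu)$.*

Let $z\sim\nu$, let $\Pi$ be a string of $T$ bits, and put $h_\pi(z)=\Pr[\Pi=\pi\mid z]$. If each $h_\pi$ is either smooth and positive or identically zero, then summing (b) over $\pi$ gives

$$I(z;\Pi)\le\frac1{2\rho}\,\mathbf E\,|\nabla\ln h_\Pi(z)|^2. \tag{4}$$

Without any smoothness, applying (c) to the law of $z$ given $\Pi$ gives

$$\mathbf E\,\big|\mathbf E[z\mid\Pi]-\mathbf Ez\big|^2\le\frac2\rho I(z;\Pi)\le\fr{2T}\rho. \tag{5}$$

Bounds like (4) appear in Bayesian estimation [2]. Bounds like (5) are used to control the Fisher information of short messages in [4].

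**Lemma 2** *Let $r\ge100$, and let $z\in\mathbb R^r\setminus\{0\}$ have a rotation-invariant law. If $|\hat z|\le1$ and $\Pr[|\hat z^Tz|\ge|z|/2]\ge1/2$, then $I(z;\hat z)\ge r/20$.*

*Proof:* If $z$ and $\hat z$ were independent, the standard bound on spherical caps would give the event probability at most $2e^{-r/8}$. By data processing, $I(z;\hat z)\ge\frac12(r/8-\ln2)-\ln2\ge r/20$. ⋄

### 2.4 Review of Random Matrices

Parts (a)–(c) below can be found in [19], and part (d) follows from Theorem 3.2 of [16].

**Theorem 2**

*(a) An $r\times r$ standard Gaussian matrix $G$ satisfies $\Pr[\|G\|_2>2\sqrt r+t]\le e^{-t^2/2}$ for $t\ge0$.*

*(b) An $n\times n$ matrix with independent centered entries in $[-2,2]$ has spectral norm at most $c_0\sqrt n$ with probability $1-o(1)$.*

*In (c) and (d), $\Omega\in\mathbb R^{N\times s}$ has independent uniform entries $\pm s^{-1/2}$.*

*(c) Given a subspace of dimension at most $s/c$, with probability at least $0.99$ every $w$ in it satisfies $|w|/2\le|\Omega^Tw|\le2|w|$.*

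*(d) For a fixed matrix $F$, with probability at least $0.99$ we have $\|F\Omega\|_2\le c(\|F\|_2+\|F\|_F/\sqrt s)$.*

## 3 The One-Pass Lower Bound

### 3.1 From Sums of Matrices to Entry Streams

In an update stream, one player can hide information under a mask that a later player subtracts. An entry stream permits no subtraction. We simulate it by letting each player fill in a random subset of the positions.

**Lemma 3** *Suppose $M$ players hold $Z_1,\dots,Z_M\in\mathbb R^{n\times n}$, and let $B>0$. Using shared randomness and private coins, but no communication, they can generate consecutive segments of an entry stream for a matrix $A\in\{\pm1\}^{n\times n}$ with the following property. If all entries of all the $Z_i$ lie in $[-B,B]$, then with probability $1-o(1)$,*

$$\Big\|A-\frac1{MB}\sum_iZ_i\Big\|_2\le c_0\sqrt n .$$

*Proof:* The shared randomness assigns each position independently to a uniformly random player. At each of its positions $(a,b)$, player $i$ lists an independent sign with mean $(Z_i)_{ab}/B$, truncated to $[-1,1]$.

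Condition on $Z_1,\dots,Z_M$ satisfying the hypothesis. The entries of $A$ are then independent, and $\mathbf EA=\frac1{MB}\sum_iZ_i$. Apply Theorem 2(b). ⋄

Large entries in the $Z_i$ weaken the signal in $A$. We therefore need masks whose entries are as small as those of the noise, but which conceal a singular value $K$ times the norm of the noise.

### 3.2 The Construction

Let $r$ be a power of two, and let $L\ge1$ satisfy $2^L\le r$. Choose sets

$$\{1,\dots,r\}=V_0\supset V_1\supset\dots\supset V_L,$$

each a uniformly random half of the preceding one. Choose $i^*$ uniformly from $V_L$.

Given these choices, let $N_0,\dots,N_L$ be independent $r\times r$ matrices. The columns of $N_j$ indexed by $V_j$ have independent $\mathcal N(0,2^j)$ entries, and its other columns are zero. Let $u=N_Le_{i^*}$.

There are $L+1$ players, holding

$$Z_j=N_j-N_{j-1}\quad(1\le j\le L),\qquad Z_{L+1}=ue_{i^*}^T-N_L .$$

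Thus $Z_{L+1}$ is $-N_L$ with column $i^*$ erased, and

$$\sum_{j=1}^{L+1}Z_j=ue_{i^*}^T-N_0. \tag{6}$$

All the $N_j$ have the same expected squared Frobenius norm. An algorithm can concentrate on the columns in $V_j$ only after $V_j$ is revealed. By then it has missed the arrival of $N_{j-1}$, which acts as noise of comparable size on those columns.

### 3.3 Analysis of the Construction

We first bound the information that reaches the last player.

**Lemma 4** *Suppose players $1,\dots,L+1$ each send $S$ bits, once and in order, using private coins. Then every function $\hat x$ of the transcript satisfies $I(u;\hat x)\le2^{L+1}L^3S/r$.*

*Proof:* Let $\Pi=(m_1,\dots,m_L)$ be the first $L$ messages. Let $\mathcal R$ consist of the sets $V_j$, the index $i^*$, and all columns of $N_L$ other than $u$. Then $u\sim\mathcal N(0,2^LI)$ is independent of $\mathcal R$, and $\mathcal R$ determines $Z_{L+1}$. Hence

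$$I(u;\hat x)\le I(u;\Pi\mid\mathcal R).$$

Fix $\mathcal R$. For $j<L$, write column $i^*$ of $N_j$ as $u+w_j$. The inputs $Z_1,\dots,Z_L$ depend only on the $w_j$ and on the columns other than $i^*$. Integrating out those columns gives

$$h_\pi(u):=\Pr[\Pi=\pi\mid\mathcal R,u]=\int g_\pi(w)\prod_{j=0}^{L-1}\varphi_j(u+w_j)\,dw .$$

Here $\varphi_j$ is the density of $\mathcal N(0,2^jI)$, and $0\le g_\pi\le1$ does not depend on $u$. So $h_\pi$ is either smooth and positive or identically zero. Differentiating gives

$$\nabla\ln h_\Pi(u)=-\sum_{j=0}^{L-1}2^{-j}\,\mathbf E[N_je_{i^*}\mid\Pi,\mathcal R,u].$$

Define $\Gamma_j=\mathbf E[N_j\mid\Pi,\mathcal R,(N_l)_{l\ne j}]$ for $j<L$. Inequality (4) with $\rho=2^{-L}$, followed by the Cauchy–Schwarz and Jensen inequalities, gives

$$I(u;\Pi\mid\mathcal R)\le2^{L-1}L\sum_{j=0}^{L-1}4^{-j}\,\mathbf E|\Gamma_je_{i^*}|^2. \tag{7}$$

Applying (5) conditionally on $\mathcal R$ and $(N_l)_{l\ne j}$ gives $\mathbf E\|\Gamma_j\|_F^2\le2^{j+1}LS$.

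Only the factors of (3) that belong to players $j$ and $j+1$ involve $N_j$; for $j=0$, only that of player $1$ does. Since each player speaks once, these factors depend on no message after $m_{j+1}$. Thus $\Gamma_j$ is a function of the sets $V_l$, matrices $N_l$, and messages $m_l$ with $l\le j+1$. Given these variables, $i^*$ is uniform on $V_{j+1}$. Therefore

$$\mathbf E|\Gamma_je_{i^*}|^2\le\frac{\mathbf E\|\Gamma_j\|_F^2}{|V_{j+1}|}\le\frac{4^{j+1}LS}r .$$

Substituting in (7) proves the lemma. ⋄

We can now prove the main theorem of this section.

**Theorem 3** *Let $n$ be sufficiently large and $1\le K\le\sqrt n/\ln^2n$. A one-pass algorithm that solves* Gap($K$) *on entry streams of matrices in $\{\pm1\}^{n\times n}$ has*

$$S\ge\frac{n^2}{cK^2\ln^6n}.$$

*Proof:* Let $r$ be the largest power of two not exceeding $n$. Let $2^L$ be the least power of two that is at least $c_1K^2\ln^3n$, where $c_1$ is chosen below. Then $2^L\le r$ for large $n$.

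Let $H$ be an $r\times r$ orthogonal Hadamard matrix, with entries $\pm r^{-1/2}$. Given the sets $V_j$ and $i^*$, each entry of $N_jH$ is standard Gaussian, and each entry of $Z_{L+1}H$ is centered Gaussian with variance at most $1$. With probability $1-o(1)$, all entries of all the $Z_jH$ are therefore at most $B=6\sqrt{\ln n}$ in magnitude.

Pad the matrices $Z_jH$ with zeros to size $n\times n$, and apply Lemma 3 with $M=L+1$. By (6) and Theorem 2(a), with probability $1-o(1)$ we have $A=\sigma xy^T+E$, where $x$ is $u/|u|$ padded with zeros and

$$\sigma=\frac{|u|}{MB}\ge\frac{2^{L/2}\sqrt n}{2MB},\qquad\|E\|_2\le(c_0+3)\sqrt n .$$

Since $MB=O(\ln^{3/2}n)$, a large enough $c_1$ ensures that $\sigma\ge9K\|E\|_2$.

By Lemma 1, the output of the algorithm determines a vector $\hat x\in\mathbb R^r$ with $|\hat x|\le1$ and $|\hat x^Tu|\ge|u|/2$, with probability at least $2/3-o(1)\ge1/2$. Fix the shared randomness so that this remains true. Lemmas 2 and 4 give $r/20\le2^{L+1}L^3S/r$, and the theorem follows. ⋄

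## 4 The Multi-Pass Lower Bounds

A second pass defeats the preceding construction, since the index $i^*$ is known after the first. We now plant a singular pair whose two vectors both take many bits to describe.

### 4.1 The Construction

Fix a dimension $r$, a number of players $M\ge2$, and a strength $\Lambda\ge1$. Put $\lambda=\Lambda/\sqrt r$ and $\mu=20\Lambda$.

Let $u,v\in\mathbb R^r$ be independent standard Gaussian vectors, each conditioned to have length at most $2\sqrt r$, and write $z=(u,v)$. Independently, let $W_2,\dots,W_M$ and $G_1,\dots,G_M$ be independent $r\times r$ standard Gaussian matrices. Define *shares*

$$X_i=\mu W_i\quad(i\ge2),\qquad X_1=\lambda uv^T-\sum_{i\ge2}X_i .$$

Player $i$ receives $Z_i=X_i+G_i$. Thus

$$\sum_iZ_i=\lambda uv^T+\sum_iG_i. \tag{8}$$

Write $X$ for the list of all shares and $X_{-i}$ for the list with $X_i$ omitted. For an initial part $\Pi$ of the transcript, define

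$$J_i=I(z;\Pi\mid X_{-i}).$$

This is what an observer who holds every share except the $i$-th has learned about the spike from the messages.

### 4.2 Analysis of a Transcript

We establish three lemmas. The first says that $M-1$ shares leave $z$ well spread out, although the masks are only a constant factor larger than the spike.

**Lemma 5** *For each $i$, the law of $z$ given $X_{-i}$ has mean zero. With probability at least $1-e^{-r/2}$ over $X_{-i}$, this law is $\frac12$-log-concave.*

*Proof:* For $i=1$, the vector $z$ is independent of $X_{-1}$, and both claims are immediate.

For $i\ge2$, put $\beta=\lambda/\mu=1/(20\sqrt r)$. The list $X_{-i}$ is equivalent to $Y=\beta uv^T-W_i$ together with the matrices $W_j$, $j\ne1,i$, which are independent of $(z,Y)$. So the conditional density is proportional to $e^{-\Phi}$ on the convex set $|u|,|v|\le2\sqrt r$, where

$$\Phi(u,v)=\tfrac12|u|^2+\tfrac12|v|^2-\beta u^TYv+\tfrac12\beta^2|u|^2|v|^2 .$$

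Since $\Phi(-z)=\Phi(z)$, the mean is zero. The second derivative of $\Phi$ in the direction $(x,y)$ is

$$|x|^2+|y|^2-2\beta x^TYy+\beta^2\big(|v|^2|x|^2+|u|^2|y|^2+4(u^Tx)(v^Ty)\big).$$

This is at least $(1-\beta\|Y\|_2-8\beta^2r)(|x|^2+|y|^2)$. By Theorem 2(a), $\|Y\|_2\le4\beta r+3\sqrt r\le4\sqrt r$ with probability at least $1-e^{-r/2}$. In that case the coefficient is at least $1-1/5-1/50>1/2$. ⋄

For the next two lemmas, put $F_i^\pi(X_i)=\mathbf E_G\,f_i^\pi(X_i+G)$, where $G$ is a standard Gaussian matrix. Averaging (3) over the noise gives

$$\Pr[\Pi=\pi\mid X,z]=\prod_iF_i^\pi(X_i). \tag{9}$$

**Lemma 6** *A message from player $i$ does not change $J_j$ for any $j\ne i$.*

*Proof:* By (9), the conditional probability of the message $m$ given $(\Pi,X,z)$ is $F_i^{\Pi m}(X_i)/F_i^\Pi(X_i)$. This is determined by $(\Pi,X_{-j})$. Hence $I(z;m\mid\Pi,X_{-j})=0$, and the chain rule gives the claim. ⋄

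The third lemma is the central one. It holds however many messages have been sent.

**Lemma 7** *Let $r$ exceed an absolute constant, and let $\Pi$ have at most $T$ bits, where $r\le T\le r^2$. Then for all $i\ne j$,*

$$J_i\le128\Lambda^2\,(T/r+J_j).$$

*Proof:* Each $F_i^\pi$ is a Gaussian convolution, so it is either smooth and positive or identically zero. Define

$$\Gamma=\nabla\ln F_i^\Pi(X_i)=\frac{\mathbf E_G[G\,f_i^\Pi(X_i+G)]}{\mathbf E_G[f_i^\Pi(X_i+G)]}=\mathbf E[G_i\mid\Pi,X], \tag{10}$$

where the last equality follows from (3). Note that $\Gamma$ depends only on $\Pi$ and the single share $X_i$. Put

$$Q=|\Gamma v|^2+|\Gamma^Tu|^2=|\tilde\Gamma z|^2 .$$

First we bound $J_i$ in terms of $Q$. When $X_{-i}$ is fixed, $X_i=\lambda uv^T-\sum_{l\ne i}X_l$. So the gradient in $z$ of the logarithm of (9) is $\lambda(\Gamma v,\Gamma^Tu)$. On the event of Lemma 5 we apply (4) with $\rho=1/2$. Off that event we bound the information by $T$. This gives

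$$J_i\le\lambda^2\,\mathbf EQ+Te^{-r/2}. \tag{11}$$

Next we bound the size of $\Gamma$. By (5), applied to $G_i$ conditionally on $X$,

$$\mathbf E\|\Gamma\|_F^2\le2T. \tag{12}$$

By (10), Jensen's inequality, and Theorem 2(a), we have $\mathbf E\|\Gamma\|_2^4=O(r^2)$ and

$$\Pr\big[\|\Gamma\|_2>4\sqrt r\big]\le r^{-1/2}\,\mathbf E\big(\|G_i\|_2-3\sqrt r\big)_+\le e^{-r/2}.$$

Finally we bound $\mathbf EQ$ in terms of $J_j$. Condition on $(\Pi,X_{-j})$. Since $j\ne i$, this fixes $\Gamma$. Let $\nu$ be the law of $z$ given $X_{-j}$, and let $\nu'$ be its law given $(\Pi,X_{-j})$. Then $\mathbf E\,D(\nu'\|\nu)=J_j$.

Let $\mathcal E$ be the event that $\nu$ is $\frac12$-log-concave and $\|\Gamma\|_2\le4\sqrt r$. On $\mathcal E$, couple $z'\sim\nu'$ with $z''\sim\nu$ as in Theorem 1(c). Since $\nu$ has mean zero and covariance at most $2I$,

$$\mathbf E[Q\mid\Pi,X_{-j}]\le2\,\mathbf E|\tilde\Gamma z''|^2+2\|\Gamma\|_2^2\,\mathbf E|z'-z''|^2\le8\|\Gamma\|_F^2+128\,r\,D(\nu'\|\nu).$$

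The complement of $\mathcal E$ has probability at most $2e^{-r/2}$, and $Q\le8r\|\Gamma\|_2^2$ always. By the Cauchy–Schwarz inequality, the complement contributes at most $1$ to $\mathbf EQ$ for large $r$. Using (12),

$$\mathbf EQ\le16T+128rJ_j+1.$$

Substituting in (11) gives $J_i\le\Lambda^2(17T/r+128J_j)+1$. The lemma follows because $\Lambda^2T/r\ge1$. ⋄

### 4.3 Analysis of p Passes

With $p+1$ players, Lemma 7 needs to be applied only once per pass.

**Lemma 8** *Let $M=p+1$, and let $r$ exceed an absolute constant. Suppose the players speak in order $p$ times, with $S$ bits per message. If the transcript determines $\hat v$ with $|\hat v|\le1$ and $\Pr[|\hat v^Tv|\ge|v|/2]\ge1/2$, then $S\ge r^2/(c\Lambda^2)^p$.*

*Proof:* The transcript has $pMS$ bits, so Lemma 2 gives $pMS\ge r/20$. Put $T=20pMS$. Since $pM\le2^{p+1}$, we are done if $T>r^2$. So assume that $r\le T\le r^2$.

For $1\le t\le p$, let $a_t$ be the value of $J_{p+1-t}$ just after player $p+1-t$ speaks in pass $t$. Put $a_0=0$. At that moment, player $p+2-t$ last spoke in pass $t-1$, or has not yet spoken if $t=1$. Lemma 6 therefore shows that $J_{p+2-t}=a_{t-1}$, and Lemma 7 gives

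$$a_t\le128\Lambda^2(T/r+a_{t-1}).$$

Hence $a_p\le(256\Lambda^2)^pT/r$.

By Lemma 6, the final value of $J_1$ is $a_p$. Since $X_{-1}$ is independent of $z$, Lemma 2 gives

$$r/20\le I(v;\hat v)\le I(z;\Pi,X_{-1})=J_1\le(256\Lambda^2)^pT/r .$$

Rearranging proves the lemma. ⋄

We apply Lemma 8 first to update streams, where it is tight.

**Theorem 4** *Let $p\ge1$ and $K\ge1$. A $p$-pass algorithm that solves* Gap($K$) *on update streams with at most $p+1$ updates per position has*

$$S\ge\frac{n^2}{(cpK^2)^p}.$$

*Proof:* We may assume that the right side exceeds $1$. For large $c$, this implies that $n$ is large, $K\le n$, and $p\le\ln n$.

Take $r=n$, $M=p+1$, and $\Lambda=72K\sqrt M$. By Theorem 2(a) and Gaussian tail bounds, with probability $1-o(1)$,

$$\lambda|u||v|\ge\frac{\Lambda\sqrt r}2,\qquad\Big\|\sum_iG_i\Big\|_2\le3\sqrt{Mr},\qquad\max_{i,a,b}|(Z_i)_{ab}|\le B:=4\mu\sqrt{M\ln n}. \tag{13}$$

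Player $i$ lists the entries of $nZ_i$, rounded to the nearest integers and truncated to $[-n^3,n^3]$. On the event (13) no truncation occurs. Rounding changes $A/n$ by at most $M/2\le\sqrt{Mr}$ in spectral norm.

By (8), $A/n=\lambda uv^T+E$, where

$$9K\|E\|_2\le36K\sqrt{Mr}=\Lambda\sqrt r/2\le\lambda|u||v| .$$

By Lemma 1, the top right singular vector of the output satisfies the hypothesis of Lemma 8, once the shared randomness is suitably fixed. The theorem follows. ⋄

For entry streams we make $r$ smaller than $n$ and repeat each entry of each $Z_i$ over a block. This compensates for the size of the masks.

**Theorem 5** *Let $n\ge2$, $p\ge1$, and $K\ge1$. A $p$-pass algorithm that solves* Gap($K$) *on entry streams of matrices in $\{\pm1\}^{n\times n}$ has*

$$S\ge\frac{n^2}{(cpK^2)^{p+2}\ln^2n}.$$

*Proof:* As before, assume that the right side exceeds $1$. Then $n$ is large, $K^2\le n^{2/3}$, and $p\le\ln n$. Take $M$, $\Lambda$, and $B$ as in the proof of Theorem 4, and set

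$$g=\lceil2c_0^2MB^2\rceil=O(K^2M^3\ln n),\qquad r=\lfloor n/g\rfloor .$$

Then $r\ge n^{1/4}$ and $gr\ge n/2$. With this $r$, the event (13) again has probability $1-o(1)$.

Let $P\in\{0,1\}^{n\times r}$ have columns with disjoint supports of size $g$, so that $P/\sqrt g$ is an isometry. Every entry of $PZ_iP^T$ is either zero or an entry of $Z_i$. Apply Lemma 3 to the matrices $PZ_iP^T$. With probability $1-o(1)$,

$$A=\frac\lambda{MB}(Pu)(Pv)^T+E,\qquad\|E\|_2\le\frac{3g\sqrt{Mr}}{MB}+c_0\sqrt n\le\frac{4g\sqrt{Mr}}{MB}.$$

The last inequality holds because $g^2r\ge c_0^2MB^2n$. The rank one term has norm at least $g\Lambda\sqrt r/(2MB)$, which is at least $9K\|E\|_2$.

Let $\hat y$ be the top right singular vector of the output. By Lemma 1, the vector $\hat v=P^T\hat y/\sqrt g$ satisfies the hypothesis of Lemma 8, once the shared randomness is suitably fixed. Hence

$$S\ge\frac{n^2}{4g^2(c\Lambda^2)^p}.$$

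Since $g^2=O(K^4M^6\ln^2n)$ and $M^6=2^{O(p)}$, the theorem follows. ⋄

The proofs of Theorems 4 and 5 use only the top right singular vector of the output. Also, $p$ need not be constant. For example, with $n^{2-\delta}$ bits and polylogarithmic $K$, entry streams require $\Omega(\log n/\log\log n)$ passes. In contrast, for a large enough polylogarithmic $K$, row streams require only two passes: one to find $\hat v$ by [15], and one to compute $A\hat v$.

## 5 A p-Pass Decomposition

### 5.1 The Algorithm

The TwoSidedPower algorithm in Figure 2 combines randomized subspace iteration [9] with two-sided sketching [7, 13, 18]. It chooses a regularization parameter by Lepski's method [11]. These ideas are known. We give a proof because comparison with Theorems 3 and 4 requires an exact count of passes: the usual final projection would cost one more.

> **TwoSidedPower Algorithm**
>
> **Input:** An update stream for $A\in\mathbb R^{m\times n}$, and integers $p,d\ge1$.
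>
> **Output:** $C\in\mathbb R^{m\times s}$, $U\in\mathbb R^{s\times s}$, and $R\in\mathbb R^{s\times n}$, where $s=\lceil c_2d\rceil$.
>
> - Draw $\Omega,\Psi\in\mathbb R^{(m+n)\times s}$ with independent uniform entries $\pm s^{-1/2}$.
> - For $t=1$ to $p$, use pass $t$ to compute $\tilde A^t\Omega$ and $\tilde A^t\Psi$.
> - Set $X=\tilde A^p\Omega$, $Y=\tilde A^p\Psi$, and $W=(\tilde A^{p-1}\Psi)^TX$.
> - Define $U_\tau=(W^TW+\tau^{4p-2}I)^{-1}W^T$ for $\tau>0$, and $U_0=W^+$. Put $D_\tau=XU_\tau Y^T$.
> - Let $\hat\tau\ge0$ be least such that $\|D_\tau-D_{\tau'}\|_2\le c_3(\tau+\tau')$ for all $\tau,\tau'\ge\hat\tau$.
> - Return the first $m$ rows of $X$ as $C$, the matrix $U=U_{\hat\tau}$, and the last $n$ columns of $Y^T$ as $R$.

*Figure 2: The TwoSidedPower algorithm.*

The number $\hat\tau$ exists because $D_\tau$ is bounded and continuous on $[0,\infty)$. The factors $C$ and $R$ are not actual columns and rows of $A$. This is necessary, since a constant number of actual columns can lose a factor of order $\sqrt n$ however they are chosen [6].

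### 5.2 Analysis of the Implementation

Each stream item changes two rows of each of the two products being accumulated, at a cost of $O(d)$ operations. Only the current and preceding products are stored. After multiplication by $\sqrt s$, their entries are integers of $O(p\log(m+n))$ bits. The last four steps do not read the stream. The memory used is therefore $O(p\,d\,(m+n)\log(m+n))$ bits.

### 5.3 Analysis of the Error

**Theorem 6** *For suitable constants $c_2$ and $c_3$, with probability at least $2/3$,*

$$\|A-CUR\|_2\le c\,\Big(\frac1d\sum_{i>d}\sigma_i(A)^{2p}\Big)^{1/(2p)}.$$

*In particular, the error is at most $c\,d^{-1/(2p)}\|A\|_{S_{2p}}$, and at most $c\,(n/d)^{1/(2p)}\|A-A_k\|_2$ for every $k\le d$.*

*Proof:* Let $\tau_*=(d^{-1}\sum_{i>d}\sigma_i^{2p})^{1/(2p)}$. Let $P_\tau$ be the spectral projector of $\tilde A$ for eigenvalues of magnitude greater than $\tau$, and let $Q_\tau=I-P_\tau$. The definition of $\tau_*$ gives

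$$\operatorname{rank}P_{\tau_*}\le4d,\qquad\|Q_{\tau_*}\tilde A^p\|_F^2\le4d\,\tau_*^{2p}.$$

By Theorem 2(c) and (d), the following hold together with probability at least $2/3$. First, $\Omega^T$ and $\Psi^T$ preserve lengths within a factor of $2$ on the range of $P_{\tau_*}$. Second, for $\tau=\tau_*$,

$$\|Q_\tau\tilde A^p\Omega\|_2=O(\tau^p),\qquad\|Q_\tau\tilde A^p\Psi\|_2=O(\tau^p),\qquad\|\Psi^TQ_\tau\tilde A^{2p-1}\Omega\|_2=O(\tau^{2p-1}). \tag{14}$$

For the third bound, condition on $\Omega$ and note that $Q_\tau\tilde A^{2p-1}\Omega$ has rank at most $s$ and norm $O(\tau^{2p-1})$.

The bounds (14) then hold for every $\tau\ge\tau_*$. Indeed, $Q_\tau=Q_{\tau_*}+(P_{\tau_*}-P_\tau)$, and the second summand adds at most $2\tau^p$, $2\tau^p$, and $4\tau^{2p-1}$ to the three norms.

We claim that $\|D_\tau-\tilde A\|_2\le c_3\tau$ for all $\tau\ge\tau_*$. By continuity we may assume that $\tau>0$, and by rescaling $A$ that $\tau=1$. Write $P=P_1$ and $Q=Q_1$.

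Fix a unit vector $x$, and put $e(w)=\tilde A^p\Omega w-\tilde Ax$. The vector $\hat w=U_1Y^Tx$ satisfies $e(\hat w)=(D_1-\tilde A)x$. It minimizes

$$|Ww-Y^Tx|^2+|w|^2=|\Psi^T\tilde A^{p-1}e(w)|^2+|w|^2. \tag{15}$$

By (14), every $w$ satisfies

$$|Qe(w)|+|\Psi^T\tilde A^{p-1}Qe(w)|=O(|w|+1). \tag{16}$$

On the range of $P$, the matrix $\tilde A$ is invertible and its inverse has norm at most $1$. So there is a $w_0$ with $P\Omega w_0=\tilde A^{1-p}Px$ and $|w_0|\le2$. It satisfies $Pe(w_0)=0$. By (16), the minimum of (15) is therefore $O(1)$.

It follows that $|\hat w|=O(1)$. Using (16) again, both $|Qe(\hat w)|$ and $|\Psi^T\tilde A^{p-1}Pe(\hat w)|$ are $O(1)$. Finally,

$$|Pe(\hat w)|\le|\tilde A^{p-1}Pe(\hat w)|\le2\,|\Psi^T\tilde A^{p-1}Pe(\hat w)|=O(1).$$

This proves the claim, with $c_3$ independent of $p$.

The claim implies that $\hat\tau\le\tau_*$. Hence

$$\|D_{\hat\tau}-\tilde A\|_2\le\|D_{\hat\tau}-D_{\tau_*}\|_2+\|D_{\tau_*}-\tilde A\|_2\le3c_3\tau_* .$$

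Since $CUR-A$ is the upper right block of $D_{\hat\tau}-\tilde A$, the theorem follows. ⋄

Taking $d=\lceil n(8c/K)^{2p}\rceil$ solves Gap($K$). Combining the upper and lower bounds gives the results summarized in Figure 1.

**Theorem 7** *Fix $p\ge1$ and $k\ge1$, and consider $p$-pass algorithms for $n\times n$ matrices.*

*(a) Fix $0<\delta\le1$, and let the memory be $S=n^{2-\delta+o(1)}$ with $S\ge n\ln^2n$. For update streams, the best factor $K$ achievable in (2) is $n^{\delta/(2p)\pm o(1)}$. For entry streams, it is $n^{\delta/2\pm o(1)}$ if $p=1$, and it lies between $n^{\delta/(2p+4)-o(1)}$ and $n^{\delta/(2p)+o(1)}$ in general.*

*(b) Fix $q\ge2$, and consider the guarantee*
$$\|A-A'\|_2\le\|A-A_k\|_2+\epsilon\|A\|_{S_q}.$$
*If $q\le2p$, it is achievable for every fixed $\epsilon>0$ with $O(n\log n)$ bits. For $\epsilon=1/32$ it requires $n^{1+\Omega(1)}$ bits in each of the following cases:*

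- *update streams with $q>2p$;*
- *entry streams with $p=1$ and $q>2$;*
- *entry streams with $q>2p+4$.*

*Proof:* The upper bounds follow from Theorem 6. Take $d=\Theta(S/(n\log n))$ in (a), and take $d$ constant in (b).

For the lower bounds in (a), an algorithm with factor $K$ solves Gap($8K$), so Theorems 3, 4, and 5 apply. If $8K$ is above the range of Theorem 3, then $K\ge n^{1/2-o(1)}$ already.

For (b), put $K=n^{1/q}$. If $\sigma_1\ge K\sigma_2$, then $\|A\|_{S_q}\le\sigma_1+n^{1/q}\sigma_2\le2\sigma_1$. The guaranteed error is then at most $\sigma_1/K+\sigma_1/16$, which is at most $\sigma_1/8$ for large $n$. So the algorithm solves Gap($K$), and the same three theorems apply. ⋄

## 6 Discussion and Conclusion

For matrices stored as unordered entries, a polynomial loss relative to the SVD is inherent in a constant number of passes with $n^{2-\delta}$ memory. It is not caused by sampling, by linearity of the sketch, or by limits on running time. With updates, the exponent of the loss is exactly that of subspace iteration. The comparison with [15] shows that the storage format matters: at polylogarithmic gaps, grouping the entries by rows reduces the number of passes from $\Omega(\log n/\log\log n)$ to two.

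Two questions remain open. First, for entry streams with $p\ge2$ we have not determined the exact exponent. The two passes lost in Theorem 5 come from reducing the dimension by a factor of about $K^2$ to make room for the masks. The nested construction of Section 3 avoids this loss, but only for one pass. Second, our lower bounds concern algorithms that produce an approximation or a singular vector. They do not cover estimating the single number $\|A\|_2$.
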